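\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Time-Invariant Convolutional Codes Attain the Optimal
Trellis Shaping Loss to Leading Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trellis shaping transmits the cheapest word in a coset of a convolutional
code. The codes in use are linear and time-invariant, but the theory of
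shaping rests on codebooks drawn at random. We show that this structure
costs nothing to leading order. Fix a rate $k/n$ and a single letter cost
on $n$-bit labels with fewer than $2^{n-k}$ minimizers. Let the coset be
uniformly distributed, and let the code act on all the label bits. We
prove that there are binary linear time-invariant codes of rate $k/n$,
with at most $S$ states, whose average cost exceeds the random coding
limit by $(1+o(1))\pi^{2}V/(2\lambda\ln^{2}S)$ as $S\to\infty$. Here
$\lambda$ and $V$ are the multiplier and the varentropy of the
Maxwell-Boltzmann distribution. No trellis code with $S$ states and
$2^{k}$ branches per state has a smaller leading term, even if it is
nonlinear and time-varying. The proof bounds a sum over the code and a sum
over its dual in terms of each other, and uses the randomness of the
generator over a single constraint length. As a consequence, the matched
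and mismatched rates known for uniform random shaping codebooks are
achieved by these codes within $O(1/\ln S)$.
\end{abstract}

\section{Introduction}

An input constraint usually calls for a non-uniform input distribution,
while linear codes produce uniform symbols. Trellis shaping, introduced by
Forney \cite{forney92}, reconciles the two. The message selects a coset of
a convolutional code, and the Viterbi algorithm finds the cheapest word in
that coset. The same search underlies trellis coded quantization
\cite{marcellin}. In both applications the gains of good codes are found
by simulation \cite{forney92,cappellari,zhou}.

Achtenberg and Raphaeli \cite{ar} modeled the cosets by independent random
sets. In their model a constraint can be met once the shaping rate exceeds
$D(q\|p)$, where $p$ generates the large codebook and $q$ is the
conditional limit distribution. They also derived rates for matched and
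mismatched decoding. Their premise is that good shaping codes behave
approximately like random ones. This leaves two questions about the actual
scheme. How close to the limit can a trellis with $S$ states come? Can a
linear time-invariant code come equally close?

The difficulty in the second question is an old one. The trellis source
coding theorem of Viterbi and Omura \cite{vo} draws new labels in every
section. A time-invariant convolutional code of memory $\nu$ has only
$O(\nu)$ coefficients, and the random coding argument of Elias
\cite{elias} covers about one constraint length. For channel coding, the
time-varying bounds have been carried over to fixed codes when the
branches are long enough; see \cite{csz,sf}. Shaping at the minimal rate
involves a different scale. As we shall see, its loss is decided by
fluctuations that last about $\nu^{2}$ symbols, which is far more than the
coefficients can randomize. We know of no earlier result that determines
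the order of this loss for linear time-invariant codes with fixed $k$ and
$n$.

In this paper we answer both questions to leading order. More formally,
let the symbols have $n$-bit labels, let the shaping code have rate $k/n$,
and suppose that the cost has fewer than $2^{n-k}$ minimizers. Let $q$ be
the Maxwell-Boltzmann distribution with entropy $n-k$ bits. Denote its
multiplier by $\lambda$, its mean cost by $\beta$ and the variance of
$\ln q$ by $V$. For a uniformly distributed coset, the least average cost
of a linear time-invariant code with at most $S$ states is
\begin{equation}
\beta+(1+o(1))\frac{\pi^{2}V}{2\lambda\ln^{2}S}.\label{eq:law}
\end{equation}
The same formula holds if we allow all trellis codes with $S$ states and
$2^{k}$ branches per state. The integers $k$ and $n$ stay fixed as $S$
grows.

\begin{example}\label{ex:half}
Take the Hamming weight as the cost, and a code of rate $1/2$ given by two
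binary polynomials of degree $\nu$. The random model predicts a fraction
$0.1100\ldots$ of ones. By (\ref{eq:law}), the best pair of polynomials
exceeds this fraction by $(2.10\ldots+o(1))/\nu^{2}$.
\end{example}

The constant in (\ref{eq:law}) comes from the probability that a random
walk stays in a strip of width $\ln S$ \cite{mogulskii}. The same
correction appears in the speed of branching random walks with selection,
where it was predicted by Brunet and Derrida \cite{bd} and proved by
B\'erard and Gou\'er\'e \cite{bg}. Our lower bound adapts the first moment
arguments of \cite{pemantle,bg}. Their existence proofs need independent
branches, and do not apply to a fixed convolutional code.

The main contribution is therefore the achievability proof. We show that a
random word confined to the strip has an almost uniform syndrome. As is
usual in code smoothing \cite{ddrt}, this amounts to bounding a sum over
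the dual code. We follow that sum in time, together with a second sum over
the code itself. The growth of each is bounded by the other, plus a very
small multiple of itself. These bounds hold for an arbitrary past, so the
generator has to look random over one constraint length only.

The paper is organized as follows. Section \ref{sec:pre} fixes the
setting. Section \ref{sec:con} presents the codes, the main results and
the lower bound. Section \ref{sec:one} studies one constraint length, and
Section \ref{sec:ach} proves achievability. Section \ref{sec:dec} treats
the two decoders, and Section \ref{sec:special} gives special cases.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural. Let $0<k<n$, $r=n-k$ and $\cX=\F_{2}^{n}$, and let
$p$ be uniform on $\cX$. The cost $\varphi:\cX\to\mathbb{R}$ is assumed
throughout to have fewer than $2^{r}$ minimizers. Then there is a unique
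$\lambda>0$ for which $q(x)\propto e^{-\lambda\varphi(x)}$ has entropy
$r\ln2$. Put
\[
\beta=\E_{q}\varphi,\qquad
\xi(x)=\ln\left(2^{r}q(x)\right)=-\lambda(\varphi(x)-\beta),\qquad
V=\E_{q}\xi^{2}>0.
\]
Thus $q$ is the conditional limit distribution for the constraint
$\E\varphi\le\beta$, and $D(q\|p)=k\ln2$. By \cite{ar}, $\beta$ is the
limiting cost of random sets at shaping rate $k\ln2$. Implied constants
and the positive constants $C,\kappa$ depend only on $n,k,\varphi$.

\begin{defn}
An \emph{$S$-state trellis code} $\cC$ has at most $S$ states at each
depth. At most $2^{k}$ branches leave each state, and each branch carries
a label in $\cX$. The codewords are the label sequences of the paths. With
$Z_{1},Z_{2},\ldots$ independent and uniform on $\cX$, its \emph{shaping
cost} is
\[
\Gamma(\cC)=\liminf_{N\to\infty}\frac{1}{N}\,
\E\min_{c\in\cC}\sum_{t=1}^{N}\varphi(Z_{t}+c_{t}).
\]
\end{defn}

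For a linear code, $Z+\cC$ is a uniform coset. For a time-invariant code
the limit exists by superadditivity. The minimum is concentrated by the
bounded differences inequality. Hence for a linear time-invariant code and
any $\beta'>\Gamma(\cC)$, all but a vanishing fraction of the cosets
contain a word of average cost at most $\beta'$.

For a function $\Phi$ on $\cX^{j}$, let
$\hat{\Phi}(y)=\sum_{x}(-1)^{x\cdot y}\Phi(x)$. For a subspace $X$, the
Poisson formula reads
\begin{equation}
\sum_{x\in x_{0}+X}\Phi(x)=\frac{1}{|X^{\perp}|}
\sum_{y\in X^{\perp}}(-1)^{x_{0}\cdot y}\hat{\Phi}(y).\label{eq:poisson}
\end{equation}
For nonnegative $f,f'$ on $\cX^{j}$ define
\[
A_{f,f'}(x)=\sum_{v}f(v)f'(v+x),\qquad
B_{f,f'}(y)=2^{-rj}\hat{f}(y)\hat{f}'(y).
\]
Then $2^{-rj}\hat{A}_{f,f'}=B_{f,f'}$ and $2^{-kj}\hat{B}_{f,f'}=A_{f,f'}$.

\begin{lem}\label{lem:cs}
Let $\Phi$ stand for $A$ or for $B$, and let $X$ be a subspace. Then
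$\sum_{X}\Phi_{f,f}$ is nondecreasing in $f\ge0$, and for every $x_{0}$,
\[
\Big(\sum_{x_{0}+X}|\Phi_{f,f'}|\Big)^{2}\le
\sum_{X}\Phi_{f,f}\sum_{X}\Phi_{f',f'}.
\]
\end{lem}
\begin{IEEEproof}
Write $f(Y)$ for the sum of $f$ over a coset $Y$ of $X$. Then
$\sum_{x_{0}+X}A_{f,f'}=\sum_{Y}f(Y)f'(Y+x_{0})$, which gives the claims
for $A$. By (\ref{eq:poisson}), $\sum_{x_{0}+X}\hat{f}^{2}$ is $|X|$ times
a signed sum of $A_{f,f}$ over $X^{\perp}$. All signs are positive when
$x_{0}=0$. This and the Cauchy-Schwarz inequality give the claims for $B$.
\end{IEEEproof}

We divide time into \emph{cells} of $a$ symbols. A cell, or its type, is
\emph{typical} if every $x\in\cX$ occurs in it $aq(x)\pm a^{0.525}$ times.
Given a width $L$, put $\mu=\pi^{2}V/(2L^{2})$. The \emph{height} of a
word $v$ at time $t$ is
\[
h_{t}=\sum_{i\le t}\left(\xi(v_{i})+\mu\right).
\]
Draw $v$ i.i.d.\ from $q$. Let $Q_{j}(x)$ be the probability that
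$x+h_{t}\in[0,L]$ for $t=a,2a,\ldots,j$. Let $Q'_{j}(x)$ be the
probability that, in addition, these cells are typical. The following
estimate is of a standard kind, and is proved in the Appendix.

\begin{lem}\label{lem:strip}
Let $L\to\infty$ and $a\asymp L^{0.4}$. Uniformly in $x\in[0,L]$ and in
multiples $j=O(L^{3.5})$ of $a$, both $Q_{j}(x)$ and $Q'_{j}(x)$ equal
$\exp(-\mu j+O(L^{0.9}))$.
\end{lem}

\section{Shaped code construction}\label{sec:con}

Let $d=\min(k,r)$, and let $\nu$ be large. Let $a,b,m,\ell$ be the largest
powers of two not exceeding
\[
\nu^{0.4},\qquad\nu^{0.6},\qquad\nu^{0.9},\qquad\nu^{0.92},
\]
respectively, and put $g=2\ell$. The ensemble consists of the binary
$n\times d$ polynomial matrices $G(D)=\sum_{i=0}^{\nu}G_{i}D^{i}$ with
\[
G_{i}=0\quad\text{whenever}\quad b\le\min(i,\nu-i)<g.
\]
All other entries are independent and uniform. Thus $G$ is uniform apart
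from two short runs of zeros, and its law does not depend on the cost.

If $k\le r$, we use $G$ as a generator and set $\cC=\{G*u\}$, where $*$ is
convolution of two-sided sequences. If $k>r$, we use it as a parity check
and set $\cC=\{c:\sum_{i}G_{i}^{\mathsf T}c_{t+i}=0\text{ for all }t\}$.
Call $G$ \emph{minimal} if $G_{\nu}$ has rank $d$ and $G(D)$ has a
polynomial left inverse \cite{forney70}. In that case $G_{0}$ has rank $d$
too, and $\cC$ is a linear time-invariant code of rate $k/n$. Its encoder
trellis or syndrome trellis has $S=2^{d\nu}$ states, with $2^{k}$ branches
per state.

\subsection{Summary of the Main Results}

Call $\varphi$ \emph{aperiodic} if $\varphi(\cdot+x)\ne\varphi$ for every
$x\ne0$.

\begin{thm}\label{thm:main}
For every large $S$ there is a binary linear time-invariant convolutional
code of rate $k/n$, with at most $S$ states, such that
\begin{equation}
\Gamma(\cC)\le\beta+\frac{\pi^{2}V}{2\lambda\ln^{2}S}
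\left(1+C(\ln S)^{-0.03}\right).\label{eq:main}
\end{equation}
If $\varphi$ is aperiodic, then a fraction $1-o(1)$ of the minimal
matrices in the ensemble give such a code, with $S=2^{d\nu}$.
\end{thm}

\begin{thm}\label{thm:converse}
For large $S$, every $S$-state trellis code satisfies
\[
\Gamma(\cC)\ge\beta+\frac{\pi^{2}V}{2\lambda\ln^{2}S}
\left(1-C(\ln S)^{-0.03}\right).
\]
\end{thm}

In particular, the least number of states that achieves the cost
$\beta+\varepsilon$ satisfies $\ln S\sim\pi\sqrt{V/(2\lambda\varepsilon)}$
as $\varepsilon\to0$, whether or not the code is required to be linear and
time-invariant.

\subsection{The lower bound}

\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
In this proof let $L=\ln S+(\ln S)^{0.97}$ and $a=\lceil L^{0.4}\rceil$.
Cut the trellis into pieces of length $N\asymp L^{3.5}$, a multiple of
$a$. Consider a path segment of length $j$ between two cell boundaries of
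a piece, and measure the height of $Z+c$ from the start of the segment.
Call the segment an upcrossing if its height exceeds $L$ at the end and
lies in $[0,L]$ at all earlier cell boundaries.

There are at most $S2^{kj}$ segments in a given position, and $Z+c$ is
uniform on each. Moreover, $2^{kj}2^{-nj}=q^{j}(v)e^{\mu j-h_{j}}$. By
Lemma \ref{lem:strip}, the expected number of upcrossings in a piece is at
most
\[
N^{2}Se^{-L}\max_{j}e^{\mu j}Q_{j-a}(0)
\le\exp\left(-(\ln S)^{0.97}+O(L^{0.9})\right).
\]
Suppose that a path through the piece has $h_{N}>L$. Take the first cell
boundary at which its height exceeds the minimum over earlier boundaries
by more than $L$. The segment from that minimum is an upcrossing. Hence,
when there is no upcrossing, every path through the piece costs at least
$N\beta+(\mu N-L)/\lambda$. The cost is bounded, so summing over the
pieces gives $\Gamma(\cC)\ge\beta+\mu/\lambda-O(L^{-2.5})$.
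\end{IEEEproof}

\subsection{Algebraic properties}

Let $w$ be the least multiple of $m$ that is at least $\nu+3ndg$, so that
$w=\nu+O(\ell)$. The next lemma is proved in the Appendix.

\begin{lem}\label{lem:obs}
For large $\nu$, $G$ is minimal with probability at least $1/20$. Given
that it is minimal, the map
\begin{equation}
(u_{s})_{-\nu<s\le w}\longmapsto((G*u)_{t})_{1\le t\le w}\label{eq:obs}
\end{equation}
is injective with probability $1-o(1)$.
\end{lem}

We now define two families of finite codes. Put $s_{0}=-\nu$ if $k\le r$,
and $s_{0}=0$ otherwise. For $T\ge w$, let $\cU_{T}$ and $\cV_{T}$ consist
of the restrictions of $G*u$ to $[1,T]$, for $u$ supported in
$(s_{0},T-\nu]$ and in $(s_{0},T]$, respectively. Set
\[
(\cC_{T},\cD_{T})=\begin{cases}
(\cU_{T},\cV_{T}^{\perp}), & k\le r,\\
(\cV_{T}^{\perp},\cU_{T}), & k>r.
\end{cases}
\]
Informally, $\cC_{T}$ holds the codewords that have ended by time $T$, and
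$\cD_{T}$ holds the parity checks supported in $[1,T]$.

The two families are treated together. Let $\cK$ be either of them, and
let $\cK'$ be the other. Put
\[
(\rho,S_{\cK})=(r,1)\ \text{ for }\cK=\cC,\qquad
(\rho,S_{\cK})=(k,S)\ \text{ for }\cK=\cD.
\]
To describe how the words of $\cK_{T}$ end, number the positions
$1,2,\ldots$ \emph{backward} from $T$, and write
$(K*x)_{i}=\sum_{1\le i'\le i}K_{i-i'}x_{i'}$. The \emph{ending code}
$\cE_{j}\subseteq\cX^{j}$ has one of two forms.
\begin{itemize}
\item \emph{Generator form}, when $\cK=\cU$. Here $K_{i}=G_{\nu-i}$, and
$\cE_{j}$ consists of the words $K*x$ on positions $1,\ldots,j$.
\item \emph{Check form}, when $\cK=\cV^{\perp}$. Here
$K_{i}=G_{i}^{\mathsf T}$, and $\cE_{j}$ consists of the words $x$ with
$K*x=0$ on positions $1,\ldots,j$.
\end{itemize}
In both forms $K_{i}$ is random for $i<b$ and for $g\le i\le\nu-g$, and is
zero for $b\le i<g$. If $K_{0}$ has full rank, then
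$|\cE_{j}^{\perp}|=2^{\rho j}$.

\begin{lem}\label{lem:lin}
Suppose that $G$ is minimal and (\ref{eq:obs}) is injective. Let $T\ge w$.
\begin{enumerate}
\item The words of $\cK_{T+j}$ that vanish after $T$ form $\cK_{T}$. Also
$|\cK_{T}^{\perp}|=S_{\cK}2^{\rho T}$, and $\cD_{T}^{\perp}$ is the
restriction of $\cC$ to $[1,T]$.
\item $\cK_{T}\subseteq\cE_{T}$, and the projection of $\cK_{T+j}$ on its
last $j$ positions is $\cE_{j}$.
\item If $y\in\cX^{T}$ and $(y,0)\in\cK_{T+w}^{\perp}$, then
$y\in\cK'_{T}$.
\item Given $c,c'\in\cC$, some codeword agrees with $c$ up to time $0$ and
with $c'$ after time $w$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) The first claim is immediate for $\cV^{\perp}$, and follows for $\cU$
from the injectivity of $G_{\nu}$. The same injectivity gives
$\dim\cU_{T}=d(T-\nu-s_{0})$, while that of (\ref{eq:obs}) gives
$\dim\cV_{T}=d(T-s_{0})$. These are the stated sizes. The last claim is
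the definition when $k\le r$. When $k>r$, a word of $\cU_{T}^{\perp}$
extends in both directions because $G_{0}^{\mathsf T}$ and
$G_{\nu}^{\mathsf T}$ are onto.

2) The inclusions follow from the definitions. Equality follows by
comparing sizes.

3) If $\cK=\cU$, then $(y,0)$ is orthogonal to $G*u$ for all $u$ supported
in $(s_{0},T]$, since $w\ge\nu$. If $\cK=\cV^{\perp}$, then $(y,0)$ is the
restriction of some $G*u$, and (\ref{eq:obs}) forces $u$ to vanish after
$T-\nu$.

4) If $k\le r$, splice the two inputs at time $0$. Otherwise, choose the
symbols in $[1,w]$ to satisfy all the checks that involve them. This is
possible because the transpose of (\ref{eq:obs}) is onto.
\end{IEEEproof}

\section{The code over one constraint length}\label{sec:one}

In this section $\varphi$ is aperiodic and $\nu$ is large. We write
$\Theta$ for any factor bounded by $\exp(C\nu^{0.81})$, where $C$ may
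change from line to line. For a function on $\cX^{j}$, put
$\tilde{\Phi}=2^{-\rho j}\hat{\Phi}$.

\subsection{Cell functions}

For a typical type class $\tau\subset\cX^{a}$, let
$f_{\tau}=|\tau|^{-1/2}\ind_{\tau}$. The \emph{cell functions} of $\cC$
are the functions $A_{f_{\tau},f_{\tau'}}$. Those of $\cD$ are the
functions $B_{f_{\tau},f_{\tau'}}$. The map $\Phi\mapsto\tilde{\Phi}$
sends the cell functions of $\cK$ to those of $\cK'$.

A product of cell functions over consecutive cells is called
\emph{admissible}. It is \emph{diagonal} if $\tau=\tau'$ in every cell.
There are at most $\Theta$ admissible functions of length at most $2w$.
For a cell $x$, let $\|x\|$ be its Hamming distance, in symbols, from the
nearest constant sequence. For a longer word, add this over its cells.

\begin{lem}\label{lem:cell}
Every cell function $\Phi$ of $\cK$ satisfies
\[
|\Phi(x)|\le e^{C\nu^{0.21}-\kappa\|x\|},\qquad
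\sum_{x}|\Phi(x)|\le2^{\rho a}e^{C\nu^{0.21}},\qquad
\sum_{x}\Phi(x)^{2}\le2^{\rho a}e^{-\kappa a}.
\]
\end{lem}
\begin{IEEEproof}
By typicality, $|\tau|=2^{ra}e^{O(\nu^{0.21})}$, and the uniform law
$U_{\tau}$ on $\tau$ is at most $e^{C\nu^{0.21}}q^{a}$. The first bound
for $A$ follows, because aperiodicity gives
$\sum_{v\in\cX}\sqrt{q(v)q(v+x)}<1$ for $x\ne0$.

For $B$ it suffices to bound $\hat{U}_{\tau}(y)$. A maximal matching
provides at least $\|y\|/2$ disjoint pairs $(i,i')$ with
$y_{i}\ne y_{i'}$. Average over the swaps of these pairs, which preserve
$U_{\tau}$. This bounds $|\hat{U}_{\tau}(y)|$ by the
$U_{\tau}$-probability that $(y_{i}+y_{i'})\cdot(v_{i}+v_{i'})=0$ for
every pair. Under $q^{a}$ these events are independent. Their
probabilities are bounded away from $1$, since $q$ has full support. This
proves the first bound for $B$.

Next, $\sum A=\sqrt{|\tau||\tau'|}$, and $\sum|B|\le2^{ka}$ by Parseval's
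identity. For the third bound, choose $\epsilon>0$ so that at most
$2^{a/2}$ cells have $\|x\|\le\epsilon a$. The first two bounds give
$\sum\Phi^{2}\le e^{2C\nu^{0.21}}(2^{a/2}+2^{\rho a}e^{-\kappa\epsilon a})$.
Since $\rho\ge1$, it remains only to decrease $\kappa$.
\end{IEEEproof}

\subsection{Sums over cosets}

For admissible $\Phi$ of length $j$, define a weight $\omega(x,z)$. It is
$|\Phi(z)|$ in the generator form and $|\Phi(x)|\ind\{z=0\}$ in the check
form. If $K_{0}$ has full rank, then for every $\eta$ the sum
$\sum_{x}\omega(x,K*x+\eta)$ is the sum of $|\Phi|$ over a coset of
$\cE_{j}$. For uniform $\eta$, in both forms,
\begin{equation}
\E_{\eta}\sum_{x}\omega(x,K*x+\eta)^{2}
=2^{-\rho j}\sum\Phi^{2}\le e^{-\kappa j}.\label{eq:coll}
\end{equation}
We shall use the following observation, which goes back to \cite{elias}.
\begin{itemize}
\item[(E)] Let $x$ be fixed, with its first nonzero symbol at $i_{0}$.
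Then $(K*x)_{i}$ depends only on $K_{0},\ldots,K_{i-i_{0}}$. If
$K_{i-i_{0}}$ is random, then $(K*x)_{i}$ is uniform given the preceding
matrices.
\end{itemize}

\begin{lem}\label{lem:coset}
There is an event $\cG$, determined by $K_{0},\ldots,K_{b-1}$, with the
following properties. The probability that $K_{0}$ has full rank and $\cG$
fails is $o(1)$. On $\cG$ the matrix $K_{0}$ has full rank, and every
admissible $\Phi$ of length $j\le2w$ satisfies
\[
\sum_{x_{0}+\cE_{j}}|\Phi|\le\Theta,\qquad
\sum_{y_{0}+\cE_{j}^{\perp}}|\tilde{\Phi}|\le\Theta
\qquad\text{for all }x_{0},y_{0}.
\]
\end{lem}
\begin{IEEEproof}
Let $\Phi$ be diagonal of length $b$. In $\sum_{x}\omega(x,K*x)$, consider
the terms whose first nonzero symbol is at $b-i+1$. By (E), their expected
sum is at most $2^{-\rho i}$ times the sum of $\Phi$ over the words
supported on positions $b-i+1,\ldots,b$. Round $i$ up to a multiple of $a$
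and apply Lemma \ref{lem:cell}. This gives
\[
\E\sum_{x}\omega(x,K*x)\le(b+1)2^{na}e^{C\nu^{0.21}b/a}
\le e^{C'\nu^{0.41}}
\]
for a constant $C'$. There are $\exp(O(\nu^{0.2}\ln\nu))$ such functions.
Let $\cG$ be the event that $K_{0}$ has full rank and all these sums are
at most $e^{(C'+1)\nu^{0.41}}$. Markov's inequality gives the claim about
its probability.

On $\cG$, Lemma \ref{lem:cs} extends the bound to all admissible functions
of length $b$ and all cosets. For length $j$, split $x$ into segments of
length $b$ and sum over them in reverse order. Each segment contributes a
sum over a coset of $\cE_{b}$. There are $O(\nu^{0.4})$ segments, and one
incomplete segment contributes at most $2^{nb}\Theta$. This proves the
first inequality. For diagonal $\Phi$, (\ref{eq:poisson}) gives
$\sum_{\cE_{j}^{\perp}}\tilde{\Phi}=\sum_{\cE_{j}}\Phi$. The second
inequality now follows from Lemma \ref{lem:cs}.
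\end{IEEEproof}

\subsection{Equidistribution}

For $c\in\cE_{j}$, the words on positions $j+1,\ldots,j+m$ that extend $c$
to a word of $\cE_{j+m}$ form a coset of $\cE_{m}$. Denote it by $[c]$.
The next lemma says that $[c]$ cannot concentrate on any small set of
cosets. The set may be chosen after the code, which will allow us to
handle an arbitrary past. The runs of zeros in $G$ are needed here.

\begin{lem}\label{lem:mix}
Outside an event of probability $o(1)$, the following holds on $\cG$. Let
$j$ be a multiple of $m$ with $4g\le j\le\nu-m$, and let $\Phi$ be
admissible of length $j$. Then every $\zeta:\cX^{m}/\cE_{m}\to[0,1]$, with
mean $\bar{\zeta}$, satisfies
\begin{equation}
\sum_{c\in\cE_{j}:\ (c_{1},\ldots,c_{a})\ne0}|\Phi(c)|\,\zeta([c])
\le\Theta\left(\bar{\zeta}+e^{-m}\right).\label{eq:mix}
\end{equation}
\end{lem}
\begin{IEEEproof}
Write the sum in terms of $x=(x_{1},\ldots,x_{j})$, with weight
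$\omega(x,K*x)$ and with a nonzero first cell. In both forms, $[c]$ is the
image of
\[
\sigma(x)=\Big(\sum_{i\le j}K_{i'-i}x_{i}\Big)_{j<i'\le j+m}
\]
under a linear surjection. We may therefore regard $\zeta$ as a function
of $\sigma$, with the same mean.

Put $t=j+m-g$ and $s=t-\ell$. Split $x$ into three parts
$x^{-},x^{\circ},x^{+}$, on $[1,s]$, $(s,t]$ and $(t,j]$. The middle part
will be the source of the randomness of $\sigma$.

\emph{The last part.} It enters $\sigma$ only through matrices $K_{i}$
with $i<g$. These vanish for $i\ge b$, so $x^{+}$ affects only the first
$b$ symbols of $\sigma$. Let $\zeta^{+}$ be the maximum of $\zeta$ over
those symbols. Its mean is at most $2^{nb}\bar{\zeta}\le\Theta\bar{\zeta}$.
By Lemma \ref{lem:coset}, summing over $x^{+}$ costs a factor $\Theta$ if
we replace $\zeta$ by $\zeta^{+}$.

\emph{The middle part.} Its weight is
$\omega(x^{\circ},K*x^{\circ}+\eta)$, where $\eta=\eta(x^{-})$ is the
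contribution of $x^{-}$ to $K*x$ on $(s,t]$. For fixed $\eta$ this weight
depends only on $K_{0},\ldots,K_{b-1}$, because $\ell\le g$. Let $x'$
denote the last $m$ symbols of $x^{\circ}$. Let $\pi_{\eta,x'}(\sigma)$ be
the total weight of those $x^{\circ}$ that end in $x'$ and whose
contribution to $\sigma(x)$ is $\sigma$. Write $\bar{\pi}_{\eta,x'}$ for
its mean over $\sigma$, and put
\[
R(\eta)=\sum_{x',\sigma}
\left|\pi_{\eta,x'}(\sigma)-\bar{\pi}_{\eta,x'}\right|.
\]
The function $R$ depends only on the $K_{i}$ with $i<g+\ell$. The total
weights of $x^{-}$ and of $x^{\circ}$ are at most $\Theta$, and $x^{-}$
merely translates $\sigma$. Hence the left side of (\ref{eq:mix}) is at
most
\begin{equation}
\Theta\bar{\zeta}+\Theta R^{*},\qquad
R^{*}=\sum_{x^{-}}\omega(x^{-},K*x^{-})R(\eta(x^{-})).\label{eq:Rstar}
\end{equation}
The sum is over $x^{-}$ with a nonzero first cell, and $R^{*}$ does not
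depend on $\zeta$.

We estimate $R$ as in the leftover hash lemma \cite{ill}. Take two
different values of $x^{\circ}$ with the same $x'$. Their difference
enters $\sigma$ through the matrices $K_{i}$ with $g<i<g+\ell$. These are
random, and independent of the two weights. By (E), the two contributions
to $\sigma$ have a uniform difference. Expanding the square and using
(\ref{eq:coll}), we get for an independent uniform $\eta$
\[
\E\sum_{x',\sigma}
\left(\pi_{\eta,x'}(\sigma)-\bar{\pi}_{\eta,x'}\right)^{2}
\le\E\sum_{x^{\circ}}\omega(x^{\circ},K*x^{\circ}+\eta)^{2}
\le e^{-\kappa\ell}.
\]
There are at most $2^{2nm}$ pairs $(x',\sigma)$. Therefore
$\E R(\eta)\le2^{nm}e^{-\kappa\ell/2}\le e^{-2m}$.

\emph{The first part.} Fix $x^{-}$, with its first nonzero symbol at
$i_{0}\le a$. Its weight, the event $\cG$ and the function $R$ are all
determined by $K_{0},\ldots,K_{s-i_{0}}$, since $s-a\ge g+\ell$. The next
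$\ell$ matrices are random, since $t\le\nu-g$. By (E), $\eta(x^{-})$ is
uniform given $K_{0},\ldots,K_{s-i_{0}}$. Thus
\[
\E\left[\ind_{\cG}R^{*}\right]
=\E\Big[\ind_{\cG}\sum_{x^{-}}\omega(x^{-},K*x^{-})\,\E_{\eta}R(\eta)\Big]
\le\Theta e^{-2m}.
\]
There are at most $\Theta$ choices of $(j,\Phi)$. By Markov's inequality,
outside an event of probability $\Theta e^{-m}=o(1)$ we have
$\ind_{\cG}R^{*}\le e^{-m}$ for all of them. Substitute this in
(\ref{eq:Rstar}).
\end{IEEEproof}

\subsection{Decoupling from the past}

Call $G$ \emph{good} if it is minimal, the map (\ref{eq:obs}) is
injective, and the conclusions of Lemmas \ref{lem:coset} and \ref{lem:mix}
hold for both families. A fraction $1-o(1)$ of the minimal matrices are
good. From now on $G$ is a fixed good matrix, and time runs forward.

The next lemma bounds a sum over the words that end in a given cell. It
makes no assumption on the function $\Psi$ that describes the past.

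\begin{lem}\label{lem:key}
Let $T\ge w$. Let $\Psi$ be any real function on $\cX^{T}$, and let $\Phi$
be admissible on $(T,T+w]$. Then
\begin{equation}
\Big|\sum_{\cK_{T+w}\setminus\cK_{T+w-a}}\Psi\otimes\Phi\Big|
\le\frac{e^{-\nu^{0.84}}}{S_{\cK}}\sum_{\cK_{T}^{\perp}}|\tilde{\Psi}|
+\frac{e^{\nu^{0.96}}}{S_{\cK}}\max_{y_{0}}
\sum_{y_{0}+\cK'_{T}}|\tilde{\Psi}|.\label{eq:key}
\end{equation}
\end{lem}
\begin{IEEEproof}
For each $j$ allowed in Lemma \ref{lem:mix}, call the interval
$(T+w-j-m,T+w-j]$ a \emph{block}. There are $O(\nu^{0.1})$ blocks, and
they cover all but $O(\ell)$ positions of $(T,T+w]$. Split the factor of
$\Phi$ on each block into a \emph{light} and a \emph{heavy} part, by
restricting its transform to $\|y\|\le\nu^{0.85}$ and to
$\|y\|>\nu^{0.85}$.

Multiply the last cell function of $\Phi$ by the indicator that the cell
is nonzero, so that the sum runs over all of $\cK_{T+w}$. Now expand the
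product according to the earliest heavy block. In one term all blocks are
light. In each other term one block is heavy, the earlier blocks are
light, and the later blocks are unsplit.

\emph{All blocks light.} Apply (\ref{eq:poisson}) to $\cK_{T+w}$. By Lemma
\ref{lem:cell}, the transform of the factor on $(T,T+w]$ is bounded by
$\Theta$. Its support has at most
\[
2^{O(\ell+\nu/a)}(2^{n}m+1)^{O(\nu^{0.95})}=\exp(O(\nu^{0.95}\ln\nu))
\]
elements. Fix one of them. By part 3 of Lemma \ref{lem:lin}, its
completions to a word of $\cK_{T+w}^{\perp}$ lie in one coset of
$\cK'_{T}$. This gives the second term of (\ref{eq:key}).

\emph{One block heavy.} Let that block be $(T',T'+m]$, followed by $j$
positions. Denote the factors of the term by $\Xi$ on $[1,T']$, by $\Omega$
on the block, and by $\Phi^{+}$ after it. Fix the part $c\in\cE_{j}$ of
the word that follows the block. The rest of the word ranges over a coset
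of $\cK_{T'+m}$, to which we apply (\ref{eq:poisson}).

By Lemma \ref{lem:lin}, a word of $\cK_{T'+m}^{\perp}$ consists of some
$y\in\cK_{T'}^{\perp}$, followed by a word in a coset
$z_{y}+\cE_{m}^{\perp}$. So the absolute value of the term is at most
\[
\frac{1}{S_{\cK}}\sum_{y\in\cK_{T'}^{\perp}}|\tilde{\Xi}(y)|
\sum_{c\in\cE_{j}}|\Phi^{+}(c)|\,\zeta_{y}([c]),
\]
where
\[
\zeta_{y}(\sigma+\cE_{m})=\Big|\sum_{z\in\cE_{m}^{\perp}}
(-1)^{\sigma\cdot z}\,\tilde{\Omega}(z_{y}+z)\Big|.
\]
Lemma \ref{lem:coset} gives $\zeta_{y}\le\Theta$. By Parseval's identity
and Lemmas \ref{lem:cell} and \ref{lem:coset}, the mean of $\zeta_{y}^{2}$
is
\[
\sum_{z\in\cE_{m}^{\perp}}\tilde{\Omega}(z_{y}+z)^{2}
\le\Theta\max|\tilde{\Omega}|\le\Theta e^{-\kappa\nu^{0.85}}.
\]
The function $\Phi^{+}$ vanishes when the last cell is zero, so Lemma
\ref{lem:mix} applies. It bounds the sum over $c$ by
$\Theta e^{-\kappa\nu^{0.85}/2}$, for every $y$.

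Finally, $|\tilde{\Xi}|$ only grows if the light restrictions are dropped.
The restriction of $y$ to $[1,T]$ lies in $\cK_{T}^{\perp}$. Given that
restriction, the rest of $y$ ranges over a coset of $\cE_{T'-T}^{\perp}$.
By Lemma \ref{lem:coset},
$\sum_{y}|\tilde{\Xi}(y)|\le\Theta\sum_{\cK_{T}^{\perp}}|\tilde{\Psi}|$.
Summing over the blocks gives the first term of (\ref{eq:key}).
\end{IEEEproof}

\section{Achievable shaping cost}\label{sec:ach}

Let $\varphi$ still be aperiodic, and let $G$ be good. Put
$L=\ln S-\nu^{0.97}$, and let $N\asymp\nu^{3.5}$ be a multiple of $a$.
Below, $T$ is a multiple of $a$.

\subsection{Codeword Distribution}

Let $P$ be the law $q^{N}$, conditioned on all cells being typical and on
$h_{T}\in[0,L]$ at all cell boundaries. Let $P_{T}$ be its marginal on
$[1,T]$. This marginal depends only on the types of the cells. On its
support,
\[
P_{T}(v)=q^{T}(v)\,Q'_{N-T}(h_{T})/Q'_{N}(0).
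\]
By Lemma \ref{lem:strip}, $2^{rT}P_{T}=\exp(h_{T}+O(\nu^{0.9}))$ there.
Hence
\begin{equation}
e^{-C\nu^{0.9}}\le2^{rT}P_{T}(v)\le e^{L+C\nu^{0.9}}
\qquad\text{whenever }P_{T}(v)>0.\label{eq:flat}
\end{equation}

\subsection{Uniformity of the syndrome}

Put $f_{T}=\sqrt{P_{T}}$ and $\bar{f}_{T}=2^{rT/2}P_{T}$. For $T\ge w$, we
follow the two sums
\[
F_{T}=\sum_{\cC_{T}}A_{f_{T},f_{T}},\qquad
M_{T}=\sum_{\cD_{T}}B_{\bar{f}_{T},\bar{f}_{T}}
=\sum_{y\in\cD_{T}}\hat{P}_{T}(y)^{2}.
\]
The first measures how often two words have the same syndrome and end in
the same state. The second is one plus the $\chi^{2}$ distance between the
syndrome and the uniform law.

\begin{lem}\label{lem:syn}
$M_{N}-M_{2w}\le e^{-\nu^{0.82}}$.
\end{lem}
\begin{IEEEproof}
Let $w\le T\le N-w$. Let $\tau$ range over the sequences of typical cell
types on $(T,T+w]$, and let $f_{\tau}$ be the product of the corresponding
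normalized indicators. Then
\[
f_{T+w}=\sum_{\tau}f^{\tau}\otimes f_{\tau},\qquad
\bar{f}_{T+w}=\sum_{\tau}\bar{f}^{\tau}\otimes f_{\tau},
\]
where
\[
f^{\tau}(v)=f_{T}(v)\sqrt{P(\tau\mid v)}\le f_{T}(v),\qquad
\bar{f}^{\tau}(v)=\bar{f}_{T}(v)P(\tau\mid v)\sqrt{2^{rw}/|\tau|}
\le\Theta\bar{f}_{T}(v).
\]
The words of $\cD_{T+w-a}$ contribute exactly $M_{T+w-a}$ to $M_{T+w}$. By
the Cauchy-Schwarz inequality in the last cell, the words of $\cC_{T+w-a}$
contribute at most $F_{T+w-a}$ to $F_{T+w}$.

For the remaining words, apply Lemma \ref{lem:key} to each of the at most
$\Theta$ pairs $(\tau,\tau')$. Take $\Psi=A_{f^{\tau},f^{\tau'}}$ for
$\cC$, and $\Psi=B_{\bar{f}^{\tau},\bar{f}^{\tau'}}$ for $\cD$. By
(\ref{eq:poisson}),
\[
\sum_{\cC_{T}^{\perp}}B_{f_{T},f_{T}}=F_{T},\qquad
\frac{1}{S}\sum_{\cD_{T}^{\perp}}A_{\bar{f}_{T},\bar{f}_{T}}=M_{T}.
\]
By (\ref{eq:flat}) and the monotonicity in Lemma \ref{lem:cs},
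\[
\sum_{\cD_{T}}B_{f_{T},f_{T}}\le e^{C\nu^{0.9}}M_{T},\qquad
\sum_{\cC_{T}}A_{\bar{f}_{T},\bar{f}_{T}}\le e^{L+C\nu^{0.9}}F_{T}.
\]
By Lemma \ref{lem:cs}, these four sums control the sums on the right of
(\ref{eq:key}), up to a factor $\Theta$. Since $e^{L}/S=e^{-\nu^{0.97}}$,
we obtain
\begin{align}
F_{T+w}-F_{T+w-a} & \le e^{-\nu^{0.83}}F_{T}+e^{2\nu^{0.96}}M_{T},
\label{eq:recF}\\
M_{T+w}-M_{T+w-a} & \le e^{-\nu^{0.83}}M_{T}
+e^{2\nu^{0.96}-\nu^{0.97}}F_{T}.\label{eq:recM}
\end{align}
Let $Y_{T}=M_{T}+e^{-\nu^{0.97}/2}F_{T}$. By (\ref{eq:recF}) and
(\ref{eq:recM}),
\[
Y_{T+w}-Y_{T+w-a}\le2e^{-\nu^{0.83}}Y_{T}.
\]
For $w\le T\le2w$, expand $f_{T}$ and $\bar{f}_{T}$ in type sequences over
all of $[1,T]$. Since $\cK_{T}\subseteq\cE_{T}$, Lemma \ref{lem:coset}
gives $Y_{T}\le\Theta$. By induction,
$Y_{T}\le\Theta(1+2e^{-\nu^{0.83}})^{N}\le\Theta$ for all $T\le N$.
Summing (\ref{eq:recM}) now gives
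$M_{N}-M_{2w}\le N\Theta e^{-\nu^{0.83}}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Assume first that $\varphi$ is aperiodic and $G$ is good. Let $I=(2w,N]$.
Every nonzero word on $I$ that is orthogonal to $\cC|_{I}$ belongs to
$\cD_{N}\setminus\cD_{2w}$. Draw $v$ from $P$. By Lemma \ref{lem:syn} and
Parseval's identity, the coset $v|_{I}+\cC|_{I}$ is within $\chi^{2}$
distance $e^{-\nu^{0.82}}$ of a uniform coset. It therefore misses at most
a fraction $e^{-\nu^{0.82}}$ of the cosets.

Every $v$ in the support of $P$ has $h_{N}\ge0$, so its total cost is at
most $N(\beta+\mu/\lambda)$. Hence
\[
\E\min_{c\in\cC}\sum_{t\in I}\varphi(Z_{t}+c_{t})
\le N(\beta+\mu/\lambda)+O(\nu).
\]
By time invariance, the same holds on every translate of $I$ by a multiple
of $N$. Part 4 of Lemma \ref{lem:lin} joins the minimizers into one
codeword, and each gap costs $O(\nu)$. Thus
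$\Gamma(\cC)\le\beta+\mu/\lambda+O(\nu^{-2.5})$. This is (\ref{eq:main})
for $S=2^{d\nu}$. For general $S$, take the largest $\nu$ with
$2^{d\nu}\le S$.

For a general cost, let $\cX_{0}$ be the subspace of periods of $\varphi$,
and let $\cX_{1}$ be a complement, of dimension $n_{1}$. The restriction
of $\varphi$ to $\cX_{1}$ is aperiodic. It has fewer than $2^{n_{1}-k}$
minimizers, so $n_{1}>k$, and it has the same $\lambda$, $\beta$ and $V$.
A code of rate $k/n_{1}$ with symbols in $\cX_{1}$ is a code of rate $k/n$
with the same states and the same shaping cost.
\end{IEEEproof}

\section{Matched and Mismatched Decoding}\label{sec:dec}

We can now replace the random sets of \cite{ar} by cosets of one fixed
convolutional code. Let $X^{N}$ be the cheapest word in a uniform coset of
$\cC|_{[1,N]}$, with ties broken by a fixed rule. Let $W$ be a discrete
memoryless channel with input alphabet $\cX$. Denote by $q_{Y}$ and
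$p_{Y}$ its output laws under $q$ and $p$. The matched decoder knows which
words can be transmitted. The mismatched decoder finds the most likely
word in the whole large codebook, and returns its coset.

\begin{cor}
The codes of Theorem \ref{thm:main} satisfy the conditional limit property
\[
\lim_{N\to\infty}\frac{1}{N}D\left(P_{X^{N}}\|q^{N}\right)
=(1+o(1))\frac{\pi^{2}V}{2\ln^{2}S}.
\]
Suppose that they are used on long blocks, and that the large codebook is
a union of random cosets. Then, at cost $\beta+O(\ln^{-2}S)$, the rates
\[
I_{q}(X;Y)-O(1/\ln S)
\qquad\text{and}\qquad
I_{q}(X;Y)+D(q_{Y}\|p_{Y})-D(q\|p)-O(1/\ln S)
\]
are achievable, when positive, under matched and mismatched decoding,
respectively.
\end{cor}
\begin{IEEEproof}
The word $X^{N}$ is uniform on a set of coset representatives. Its entropy
is therefore $Nr\ln2-O(\ln S)$. So the divergence per symbol tends to
$\lambda(\Gamma(\cC)-\beta)$, which Theorems \ref{thm:main} and
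\ref{thm:converse} evaluate.

Fix $N\ge\ln^{3}S$ so large that this divergence per symbol and the excess
cost are both $O(\ln^{-2}S)$. By convexity and Pinsker's inequality, the
average marginal $\bar{P}$ of $X^{N}$ is within $O(1/\ln S)$ of $q$. Use
many blocks of length $N$, and give each message an independent uniform
coset in each block. The shaped codewords then have i.i.d.\ blocks. The
matched decoder achieves every rate below
\[
\frac{1}{N}I(X^{N};Y^{N})=\sum_{x}\bar{P}(x)D(W(\cdot|x)\|q_{Y})
-\frac{1}{N}D\left(P_{Y^{N}}\|q_{Y}^{N}\right).
\]
The last term is $O(\ln^{-2}S)$ by data processing.

For the mismatched decoder, every word that belongs to another message is
uniform and independent of the output $\boldsymbol{y}$. By Markov's
inequality, it is at least as likely as the transmitted $\boldsymbol{x}$
with probability at most
$p_{Y}(\boldsymbol{y})/W(\boldsymbol{y}|\boldsymbol{x})$. The union bound
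and the law of large numbers give every rate below
\[
\sum_{x}\bar{P}(x)D(W(\cdot|x)\|p_{Y})-k\ln2-\frac{\ln S}{N}.
\]
Replacing $\bar{P}$ by $q$ in the two expressions completes the proof.
\end{IEEEproof}

Without the error terms, these are the matched rate and the Gallager rate
obtained in \cite{ar} for a uniform large codebook.

\section{Special cases}\label{sec:special}

\subsection{Hamming constraint}

Let $\varphi$ be the Hamming weight. Then $q$ has independent bits of bias
$\delta<1/2$, where the binary entropy of $\delta$ is $1-k/n$ bits. Also
$\lambda=\ln((1-\delta)/\delta)$ and $V=n\delta(1-\delta)\lambda^{2}$. The
least fraction of ones is
\[
\delta+(1+o(1))\frac{\pi^{2}\delta(1-\delta)}{2\ln^{2}S}
\ln\frac{1-\delta}{\delta}.
\]
This is also the least distortion with which a time-invariant
convolutional code of rate $k/n$ and at most $S$ states quantizes a binary
symmetric source. Taking $k=1$, $n=2$ and $S=2^{\nu}$ gives Example
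\ref{ex:half}.

\subsection{PAM with a power constraint}

Label $2^{n}$-PAM by $\cX$ in any way, let $\varphi$ be the energy, and
assume $r\ge2$. Relative to Maxwell-Boltzmann signaling with the same
entropy, the best time-invariant code loses
\[
(1+o(1))\frac{10}{\ln10}\cdot\frac{\pi^{2}V}{2\lambda\beta\ln^{2}S}
\ \text{dB}.
\]
Here $k$ and $r$ are fixed while $S\to\infty$. If both are then taken
large, $q$ approaches a Gaussian, and $V$ and $\lambda\beta$ tend to
$1/2$. The limiting gain approaches $1.53$ dB, and the coefficient of
$1/\ln^{2}S$ approaches $21.4$ dB.

\section{Conclusions}

For every fixed rate $k/n$ and every cost with fewer than $2^{n-k}$
minimizers, linear time-invariant codes attain the optimal trellis shaping
loss to leading order. This supports the use of random codebooks as a
model for trellis shaping, and gives the size of the correction caused by
a finite number of states.

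The result is asymptotic, and its error term is too weak to predict the
gain of a small code. The construction lets the code modify every label
bit. For sign bit shaping, where some bits bypass the code, only the lower
bound has been proved here. We also do not know whether the two runs of
zeros can be removed from the ensemble.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:strip}]
Let $\Delta=h_{a}$, so that $|\Delta|\le Ca$. For $\theta\asymp1/L$, put
$\varrho=e^{-a\theta^{2}V/2}$ and $u(x)=\cos\theta(x-L/2)$. Expanding the
characteristic function of $\xi$ gives
$\E e^{i\theta\Delta}=\varrho+O(aL^{-3})$. By Hoeffding's inequality, the
cell is atypical with probability $O(\exp(-2a^{0.05}))$. Since
$1-\varrho\asymp aL^{-2}$, there is a $\gamma$ with
$1/L\le\gamma=O(1/L)$ such that, for all $x$,
\begin{align}
\E\,(u-\gamma)(x+\Delta) & \le\varrho\,(u-\gamma)(x),\label{eq:super}\\
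\E\left[(u+\gamma)(x+\Delta);\ \text{typical}\right]
& \ge\varrho\,(u+\gamma)(x).\label{eq:sub}
\end{align}

Take first $\theta=\pi/(L+4Ca)$. Then $u-\gamma\ge1/L$ on $[-Ca,L+Ca]$.
Iterating (\ref{eq:super}) gives
\[
Q_{j}(x)\le L\varrho^{j/a}=\exp(-\mu j+O(L^{0.9})).
\]

Take next $\theta=\pi/(L-2L^{0.1})$. Then $u+\gamma$ is negative on
$[-Ca,0]\cup[L,L+Ca]$. So (\ref{eq:sub}) remains true for $x\in[0,L]$ when
$u+\gamma$ is replaced by $\max(u+\gamma,0)\ind_{[0,L]}$. Iteration gives
$Q'_{j}(x)\ge\varrho^{j/a}/(2L)$ for $x\in[L^{0.1},L-L^{0.1}]$. From any
$x\in[0,L]$, the first cell is typical and leads into this interval with
probability at least $1/3$. This follows from the central limit theorem,
since $\sqrt{a}\asymp L^{0.2}$. Hence
$Q'_{j}(x)\ge\exp(-\mu j-O(L^{0.6}))$. Finally, $Q'_{j}\le Q_{j}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:obs}]
Let $\mathcal{N}$ be the kernel of the map (\ref{eq:obs}) with $w$
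replaced by $\nu$. We first bound its size when all entries of $G$ are
uniform. The kernel of the transposed map corresponds to the polynomial
vectors $y$ of degree less than $\nu$ with $y^{\mathsf T}G=0$. A nonzero
such $y$ is a polynomial of degree less than $\nu-j$, times a vector
$y_{0}$ of degree $j<\nu$ with coprime entries.

The map $v\mapsto y_{0}^{\mathsf T}v$ takes the vectors of degree at most
$\nu$ onto the polynomials of degree at most $\nu+j$. To see this, use
B\'ezout's identity, choose an entry of $y_{0}$ of degree $j$, and reduce
the other entries of $v$ modulo it. So $y_{0}^{\mathsf T}G=0$ with
probability $2^{-d(\nu+j+1)}$. As $n\ge2d$,
\[
\E|\mathcal{N}|\le2^{(2d-n)\nu}
\Big(1+\sum_{j<\nu}2^{n(j+1)+\nu-j-d(\nu+j+1)}\Big)\le1+2^{n}\nu.
\]
Our ensemble is the uniform one conditioned on an event of probability at
least $2^{-2ndg}$. Hence in our ensemble $\dim\mathcal{N}\le3ndg$ with
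probability $1-o(1)$.

By the Smith normal form, $G$ has a polynomial left inverse if and only if
$G(\alpha)$ has rank $d$ for every $\alpha$ algebraic over $\F_{2}$. Let
$\alpha$ have degree $j\le3ndg$. Then $G(\alpha)$ is uniform over
$\F_{2^{j}}$, and its rank is deficient with probability at most
\[
\frac{2^{jd}-1}{2^{j}-1}\,2^{-jn}\le4^{-j}.
\]
There are at most $2^{j}/j$ irreducible polynomials of degree $j$.
Together with the condition on $G_{\nu}$, these failure probabilities add
up to at most $1/4+\ln2<0.944$.

Suppose next that $G(\alpha)v=0$ with $v\ne0$ and $j>3ndg$. The sequences
$u_{s}=\mathrm{Tr}(\gamma\alpha^{-s}v)$, for $\gamma\in\F_{2^{j}}$,
satisfy $G*u=0$. They give $\dim\mathcal{N}\ge\min(j,2\nu)>3ndg$, which
has probability $o(1)$. So $G$ is minimal with probability at least
$1/20$.

Finally, let $G$ be minimal with $\dim\mathcal{N}\le3ndg$. Let
$\mathcal{N}_{j}$ be the space of states $(u_{s})_{-\nu<s\le0}$ that can
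be continued so that the first $j$ outputs vanish. The continuation is
unique because $G_{0}$ is injective. Hence the spaces $\mathcal{N}_{j}$
decrease strictly until they become constant, and
$\dim\mathcal{N}_{\nu}\le3ndg$.

Take a state in the limiting space, continue it forever, and extend it by
zeros to the left. The output has finite support. The left inverse shows
that $u$ has finite support too. A last nonzero symbol $u_{s}$ would give
the nonzero output $G_{\nu}u_{s}$ at time $s+\nu\ge1$. So the limiting
space is zero, and $\mathcal{N}_{w}=0$. This is the injectivity of
(\ref{eq:obs}).
\end{IEEEproof}

\end{document}
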